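# Consensus Optimization by Supervisory Broadcast with Cube-Root Dependence on the Condition Number

Claude

*Autonomous unpublished manuscript*

We study how many bits a supervisor that collects the agents' gradients must broadcast to minimize the mean of their objective functions. In dimension $m$ and with condition number $\kappa$, broadcasting the iterates of the accelerated gradient method takes about $m\sqrt\kappa$ bits. We give a protocol that takes $m\kappa^{1/3}$ bits, up to logarithmic factors, for any number of agents. It uses shared randomness and quasi-polynomially many gradient evaluations. Polynomially many suffice if an arbitrarily small power of $m\kappa$ is lost. For Lipschitz convex objectives and accuracy $\varepsilon$, the corresponding cost is $m\varepsilon^{-2/3}$. We prove that both exponents are optimal, in sufficiently high dimension and without links between agents, in two settings: when the agents evaluate gradients only where they are told to, and when the agents are arbitrary but only the mean function is required to be convex.

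## 1. Introduction

In consensus optimization, agents holding private functions $f_1,\dots,f_n$ on $\mathbb R^m$ look for a minimizer of their mean [1]. Kusunoki, Hayashi, Hatanaka and Tatsumi [2] added a supervisor, which collects every gradient and answers with one stepsize common to all agents. As in broadcast control [3], the supervisor observes a great deal and says very little. This paper asks how little it can say and still lead the agents to an accurate solution.

Let $\kappa$ be the condition number of the mean function, and let $\tilde O$ hide logarithmic factors. Broadcasting the iterates of the accelerated gradient method [4] costs $\tilde O(m\sqrt\kappa)$ bits, and cutting-plane protocols cost $\tilde O(m^2)$ bits [5,6]. Methods that compress the downlink [7,8] do not reduce the worst-case order $m\sqrt\kappa$. Better bounds are known for structured problems such as regression and linear programming [9]. For Lipschitz convex functions, parallel gradient methods [10,11] send $\tilde O(m^{1/3}\varepsilon^{-2/3})$ vectors, hence $\tilde O(m^{4/3}\varepsilon^{-2/3})$ bits.

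We propose a protocol that broadcasts

$$\tilde O(m\kappa^{1/3})\ \text{ bits in the smooth case},\qquad \tilde O(m\varepsilon^{-2/3})\ \text{ bits in the Lipschitz case}$$

(Theorem 1). Neither bound depends on $n$, and the individual $f_i$ need not be convex. In high dimension, a gradient method needs about $\sqrt\kappa$ successive iterates [4]. Our protocol therefore sends polynomially less than one vector per iterate that such a method needs. The agents follow a very noisy copy of the supervisor's trajectory, and the supervisor removes the effect of the noise from the reported gradients.

The saving is paid for by gradient evaluations and uplink traffic. The bounds above use shared randomness and quasi-polynomially many evaluations. For each fixed $\alpha>0$, polynomially many suffice at the cost of a factor $(m\kappa)^\alpha$. The result concerns the limits of the architecture and is not meant as a practical method.

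We also prove lower bounds of the same orders, when the dimension is large enough and the agents have no links to each other (Theorem 2). They hold for agents that evaluate gradients only at instructed points, as ours do. They also hold for arbitrary agents if the individual $f_i$ may be nonconvex, with no bound on their smoothness constants. We do not claim optimality for arbitrary agents with convex $f_i$.

Several ingredients are borrowed. The outer iteration is the accelerated proximal point method [12] in the linear-coupling form of [13]. Its balance of parameters is that of ball-oracle acceleration [14], and the reweighting of Gaussian gradient samples comes from [11]. We also use Poisson channel simulation [15], the dyadic noise mechanism [16], extrapolation to zero measurement error [17], and rounding to a shifted grid in order to reuse randomness [18]. The hard instance combines Nemirovski's function [19] with a hidden subspace, following the memory lower bound of [20]. The main new step is Proposition 1: a path whose length is the full norm of the smoothing noise can be explored adaptively for about the price of one vector.

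Section 2 gives the model and the algorithm. Section 3 shows how gradients are recovered from noisy positions, and Section 4 proves the upper bound. Section 5 proves the lower bound, and Section 6 concludes.

## 2. Consensus Optimization and Supervisory Broadcast

### 2.1 Optimization Problem and Communication Model

We consider

$$\min_{x\in\mathbb R^m} f(x)=\frac1n\sum_{i=1}^n f_i(x),$$

where the $f_i$ are differentiable. We assume that $f$ has a minimizer $x^*$ with $\|x^*\|\le R$, and write $p^*=f(x^*)$. For $\varepsilon\in(0,1/2]$ we treat two cases.

- **Smooth case.** The function $f$ is $\sigma$-strongly convex and $\nabla f$ is $\Lambda$-Lipschitz. A point $\hat x$ is *accurate* if $\|\hat x-x^*\|\le\varepsilon R$. We put $\kappa=\Lambda/\sigma$.
- **Lipschitz case.** The function $f$ is convex and $G$-Lipschitz. A point $\hat x$ is *accurate* if $f(\hat x)-p^*\le\varepsilon GR$. We put $\kappa=\varepsilon^{-2}$.

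All parties know these constants and share a random source independent of the $f_i$. The agents do not communicate with each other.

A *protocol* runs in rounds. In each round, the supervisor broadcasts a nonempty bit string. Each agent then evaluates its own gradient at finitely many points, and reports the points and gradients. It may choose the points using the messages so far, the shared randomness and its own earlier gradients. The protocol is *passive* if the points depend only on the messages and the shared randomness.

A protocol *solves* the problem if, on every admissible instance, the supervisor outputs an accurate point with probability at least $2/3$. We denote by $B$ the worst-case total number of broadcast bits, and by $Q$ the worst-case number of distinct evaluation points. The letters $c,C$ denote positive absolute constants.

### 2.2 The Supervisor's Algorithm

The protocol consists of phases, each of which halves a bound on the optimality gap. In a phase, the supervisor works with a shifted and rescaled objective $\varphi$ and its smoothing

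$$F(x)=\mathbb E\,\varphi(x+\zeta),\qquad \zeta\sim\mathcal N(0,I).$$

Its computation is described by a *walker*. This is a deterministic algorithm that holds a position $v\in\mathbb R^m$ and has three operations:

- a *jump* moves $v$ to any point;
- a *step* moves $v$ by distance at most $1$;
- a *query* at a point $u$ with $\|u-v\|\le1$ returns an approximation of $\nabla F(u)$.

The first operation is a jump. Our walker has parameters $\theta\in(0,1]$ and $L\ge1$. Put $K=\lceil10/\theta\rceil$ and $M=100mL/\theta$, and let $\Pi_v$ be the projection onto the unit ball centered at $v$.

**Algorithm 1** One Phase

1. Set $x_0=z_0=0$. For $k=0,\dots,K-1$, carry out lines 2–5.
2. Jump to $y_k=(1-\theta)x_k+\theta z_k$.
3. Set $u\leftarrow v$. Repeat $M^2$ times: query $u$, obtain an answer $h$, and set
$$u\leftarrow\Pi_v\Big(u-\frac{h+\theta(u-y_k)}{2L}\Big).$$
4. Step to $u$. If this step is longer than $1/2$, return to line 3.
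5. Let $x_{k+1}$ be the current position, and set $z_{k+1}=z_k+(x_{k+1}-y_k)/\theta$.
6. Output $\bar x=\frac1K\sum_{k<K}x_k$.

The exponent $1/3$ arises as follows. We will see that a jump costs about $m$ bits, that $\sqrt m$ consecutive steps also cost about $m$ bits, and that queries cost no bits. Lines 2–4 walk from $y_k$ to its proximal point. With $\theta=\kappa^{-1/3}$, there are about $1/\theta$ such walks, of average length about $\sqrt m$. Thus jumps and steps each cost about $m\kappa^{1/3}$ bits.

## 3. Recovery of Gradients from Noisy Positions

This section shows how to execute a walker through the broadcast channel. Convexity is not used. We fix integers $N\ge\max\{m,2\}$ and $q\ge1$, and assume

$$\|\nabla\varphi(x)\|\le N+\|x\|\quad\text{for all }x. \tag{1}$$

We put

$$\eta=\tfrac14N^{-10/q},\qquad S=(2qN^2)^{2q+10}.$$

The first lemma is the Poisson construction of [15]. We include its short proof.

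**Lemma 1** Let $s>0$ be public, and let the supervisor hold $a\in\mathbb R^m$. With $O(1+\|a\|^2/s^2)$ broadcast bits in expectation, all parties can obtain a common vector with law $\mathcal N(a,s^2I)$.

(Proof) Let $Z_1,Z_2,\dots$ be shared independent samples of $\mathcal N(0,s^2I)$, and let $\rho$ be the density of the target law with respect to theirs. The supervisor draws the arrival times $T_1<T_2<\cdots$ of a unit-rate Poisson process. It broadcasts the index $i_*$ that minimizes $T_i/\rho(Z_i)$.

By the mapping theorem, the points $(Z_i,T_i/\rho(Z_i))$ form a Poisson process whose intensity is the target law times Lebesgue measure. Hence $Z_{i_*}$ has the target law, and the minimum value $\Theta$ is an independent standard exponential variable. Given both, the expected number of arrivals before $T_{i_*}$ is at most $T_{i_*}=\Theta\rho(Z_{i_*})$. Therefore

$$\mathbb E\,i_*\le1+\mathbb E\rho(Z_{i_*})=1+e^{\|a\|^2/s^2}.$$

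The index can be encoded in $2\log_2i_*+1$ bits, and Jensen's inequality finishes the proof. ∎

Suppose next that the agents know only $w=v+\eta\xi$, where $\xi\sim\mathcal N(0,I)$. The supervisor knows both $v$ and $\xi$. It obtains $\nabla\varphi$ at shared independent samples $Y_1,\dots,Y_S$ of $\mathcal N(w,(1-\eta^2)I)$, whose density we call $\pi$.

Reweighting these samples directly to $\mathcal N(u,I)$ can have exponentially large variance. We instead reweight them to a few nearby noise levels and extrapolate to level zero. For $j=0,\dots,q-1$, let

$$t_j=\eta\Big(1+\frac j{qN^2}\Big),\qquad c_j=\prod_{l\ne j}\frac{t_l}{t_l-t_j},$$

and let $\pi_j$ be the density of $\mathcal N(u+t_j\xi,(1-t_j^2)I)$. The estimate of $\nabla F(u)$ is

$$\Gamma(u)=\sum_{j=0}^{q-1}\frac{c_j}S\sum_{s=1}^S\frac{\pi_j(Y_s)}{\pi(Y_s)}\nabla\varphi(Y_s).$$

**Lemma 2** For fixed $u,v$ with $\|v\|\le N$ and $\|u-v\|\le1$,

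$$\mathbb E\big[\|\Gamma(u)-\nabla F(u)\|\,\mathbf 1\{\|\xi\|\le N^2\}\big]\le N^{-6}.$$

(Proof) First, we bound the error of the conditional mean. Write $\nabla\varphi(u+\cdot)=\sum_{k\ge0}\Psi_k$, where $\Psi_k$ is the Hermite component of degree $k$. Then $\Psi_0=\nabla F(u)$. By (1), the Gaussian $L^2$ norm of the sum is at most $4N$. Mehler's formula gives

$$\mathbb E[\Gamma(u)\mid\xi]=\sum_{k\ge0}\Big(\sum_jc_jt_j^k\Big)\Psi_k(\xi).$$

The $c_j$ are the Lagrange weights for evaluation at $0$. Thus the inner sum is $1$ for $k=0$ and vanishes for $0<k<q$. For $k\ge q$, the interpolation remainder formula and $t_j\le2\eta$ bound its absolute value by

$$\binom kq(2\eta)^k\le(4\eta)^q=N^{-10}.$$

By orthogonality, the $L^2$ norm of $\mathbb E[\Gamma(u)\mid\xi]-\nabla F(u)$ is at most $4N^{-9}\le N^{-6}/2$.

Next, we bound the sampling error for a fixed $\xi$ with $\|\xi\|\le N^2$. Let $a=1-t_j^2$, $b=1-\eta^2$ and $\mu=u+t_j\xi-w$. Then $0\le1-a/b\le N^{-2}$ and $\|\mu\|\le5/4$. Completing the square shows that $\pi_j^2/\pi$ is a Gaussian density multiplied by

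$$\big(1-(1-a/b)^2\big)^{-m/2}\exp\frac{\|\mu\|^2}{2b-a}\le e^3.$$

This Gaussian has covariance at most $I$, and its mean is within $2\|\mu\|$ of $w$. By (1), the root mean square of $\|\nabla\varphi\|$ under it is at most $N+\|w\|+3+\sqrt m\le3N^2$. Each reweighted sample therefore has root mean square norm at most $14N^2$.

Since $\sum_j|c_j|\le(2qN^2)^q$, the expected sampling error is at most

$$14N^2(2qN^2)^q/\sqrt S\le N^{-6}/2.\qquad∎$$

Lemma 2 requires the query to be independent of the noise. However, the broadcast is cheap only if old noise is reused, and the walker's later queries depend on answers computed from that noise. The next proof removes this dependence by rounding.

**Proposition 1** Suppose that a walker, whatever answers it receives, keeps $\|v\|\le N$ and performs at most $N$ operations, including at most $J_1$ jumps and $J_2$ steps. A passive protocol can execute it with at most $NS$ evaluations of $\nabla\varphi$ and

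$$O\Big(\big(J_1+J_2/\sqrt m\big)\,m\,N^{20/q}\log N\Big)$$

broadcast bits in expectation. Under (1), with probability at least $1-1/N$, every answer has error at most $1/N$.

(Proof) First, we describe the transmission. Divide the successive positions into runs. A new run begins at every jump, and also when the current run already has $\lceil\sqrt m\rceil$ positions. There are at most $J_1+J_2/\sqrt m$ runs.

Consider a run $v_1,\dots,v_J$. The supervisor broadcasts the point $v_0\in m^{-1}\mathbb Z^m$ nearest to $v_1$, using $O(m\log N)$ bits, and everybody sets $w_0=v_0$. Let $\ell$ be the number of binary digits of $\lceil\sqrt m\rceil$. For $j\ge1$, let $j'$ be obtained from $j$ by changing its lowest binary one to zero.

When the walker reaches $v_j$, apply Lemma 1 with fresh randomness, $a=v_j-v_{j'}$ and $s^2=\eta^2/\ell$. Adding the resulting vector to $w_{j'}$ defines $w_j$.

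If the positions are fixed in advance, then $w_j-v_j$ is a sum of $b(j)$ independent $\mathcal N(0,s^2I)$ vectors, where $b(j)\le\ell$ is the number of binary ones in $j$. Adding shared Gaussian noise of covariance $(\ell-b(j))s^2I$ gives a point $w=v_j+\eta\xi$ with $\xi\sim\mathcal N(0,I)$. The agents evaluate their gradients at $S$ samples around $w$, as in Lemma 2. These samples serve all queries made at this position.

We have $\|v_j-v_{j'}\|\le j-j'$, and at most $J/2^i$ indices satisfy $j-j'=2^i$. Hence

$$\sum_{j\le J}\|v_j-v_{j'}\|^2\le2J^2=O(m).$$

A run therefore costs $O(m\log N+m\ell/\eta^2)$ expected bits, including message headers. This proves the cost bound.

Next, we describe the answers. For the $t$-th query, the supervisor draws a fresh uniform $\omega_t\in[0,N^{-2}]^m$. Let $[a]_t$ be the point of $\omega_t+N^{-2}\mathbb Z^m$ nearest to $a$. The answer to the query $u_t$ is $[\Gamma(u_t)]_t$. For fixed $a,a'$ we have

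$$\|[a]_t-a\|\le1/N,\qquad \Pr\big([a]_t\ne[a']_t\big)\le N^2\|a-a'\|_1\le N^3\|a-a'\|. \tag{2}$$

Finally, consider an *ideal* execution in which the walker receives $[\nabla F(u_t)]_t$ instead. Carry out the transmissions and compute the estimates along this execution, with the same random sources as in the real one. The ideal trajectory depends only on the shifts $\omega_t$.

Conditionally on $\omega_1,\dots,\omega_{t-1}$, the query $u_t$ and all positions up to it are fixed, so Lemma 2 applies. Moreover, $\Gamma(u_t)$ is independent of $\omega_t$. By (2) and Markov's inequality,

$$\Pr\big([\Gamma(u_t)]_t\ne[\nabla F(u_t)]_t\big)\le mN^{-4}+N^{-3}\le N^{-2}.$$

With probability at least $1-1/N$, no such disagreement occurs. On this event the real and ideal executions coincide, by induction on the operations. Every answer then has error at most $1/N$ by (2). ∎

## 4. Convergence Analysis for the Supervisory Broadcast

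We analyze Algorithm 1 under the following assumption, which will be verified in the proof of Theorem 1. Let $x_F$ be the minimizer of $F$ and $F^*=F(x_F)$.

**Assumption 1** The function $F$ is $\theta^3$-strongly convex, $\nabla F$ is $L$-Lipschitz, and $F(0)-F^*\le9m/2$. Every answer has error at most $M^{-4}$.

Define

$$\Phi_k(u)=F(u)+\frac\theta2\|u-y_k\|^2,\qquad \tilde x_k=\arg\min\Phi_k,\qquad d_k=\|\tilde x_k-y_k\|.$$

The first lemma shows that the walk to $\tilde x_k$ is not much longer than the straight segment.

**Lemma 3** Suppose that Assumption 1 holds and $d_k^2\le20m/\theta$. Then lines 3–4 stop after at most $3(d_k+1)\ln M$ steps. All positions of this walk lie within $d_k+1$ of $\tilde x_k$, and $\|x_{k+1}-\tilde x_k\|\le M^{-3}$.

(Proof) We drop the index $k$ and put $D=d+1$, so that $D^2\le M$. Let $v_0=y,v_1,\dots$ be the positions, and let $\bar v_{j+1}$ minimize $\Phi$ on the unit ball centered at $v_j$.

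The function $\Phi$ is $\theta$-strongly convex with $2L$-Lipschitz gradient. With exact answers, the update in line 3 is therefore a contraction with factor $1-\theta/(2L)$ and fixed point $\bar v_{j+1}$. Including the errors, we obtain

$$\|v_{j+1}-\bar v_{j+1}\|\le e^{-M^2\theta/(2L)}+M^{-4}/\theta\le M^{-3}. \tag{3}$$

The optimality condition reads $\nabla\Phi(\bar v_{j+1})=\lambda(v_j-\bar v_{j+1})$ with $\lambda\ge0$. If $\lambda=0$, then $\bar v_{j+1}=\tilde x$. Otherwise, convexity gives $(v_j-\bar v_{j+1})^\top(\bar v_{j+1}-\tilde x)\ge0$. In both cases $\|\bar v_{j+1}-\tilde x\|\le\|v_j-\tilde x\|$. By (3), we have $\|v_j-\tilde x\|\le D$ for $j\le M^3$.

Let $e_j=\Phi(v_j)-\Phi(\tilde x)$, so that $e_0\le Ld^2\le M$. The point $v_j+(\tilde x-v_j)/D$ lies in the unit ball centered at $v_j$. Convexity and (3) give

$$e_{j+1}\le(1-1/D)e_j+2LDM^{-3}.$$

Thus, if the walk reaches $j=\lceil2D\ln M\rceil$, then $e_j\le1/M+2L/M^2\le\theta/32$. This implies $\|v_j-\tilde x\|\le1/4$, and the next step has length at most $1/2$.

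Whenever the walk stops, (3) shows that $\bar v_{j+1}$ is interior to its ball. Hence $\bar v_{j+1}=\tilde x$, which gives the last claim. ∎

The next lemma bounds the optimality gap and the total length of the walks by a single inequality.

**Lemma 4** Under Assumption 1, Algorithm 1 outputs $\bar x$ with $F(\bar x)-F^*\le m$. It performs at most $11/\theta$ jumps, $78\theta^{-1}\sqrt m\ln M$ steps and $M^4$ operations in all. Its positions and output have norm at most $M^2$.

(Proof) Define

$$V(x,z)=F(x)-F^*+\frac{\theta^3}2\|z-x_F\|^2,\qquad V_k=V(x_k,z_k).$$

Strong convexity gives $V_0\le9m$. Let $g=\nabla F(\tilde x_k)=\theta(y_k-\tilde x_k)$ and $\tilde z_k=z_k-g/\theta^2$. For every $u$, convexity gives

$$F(\tilde x_k)\le F(u)+g^\top(y_k-u)-\theta d_k^2.$$

Combining $u=x_k$ and $u=x_F$ with weights $1-\theta$ and $\theta$, we obtain

$$F(\tilde x_k)-F^*\le(1-\theta)(F(x_k)-F^*)+\theta g^\top(z_k-x_F)-\theta d_k^2.$$

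We also have

$$\frac{\theta^3}2\|\tilde z_k-x_F\|^2=\frac{\theta^3}2\|z_k-x_F\|^2-\theta g^\top(z_k-x_F)+\frac\theta2d_k^2.$$

Adding these relations yields

$$V(\tilde x_k,\tilde z_k)\le V_k-\theta(F(x_k)-F^*)-\frac\theta2d_k^2. \tag{4}$$

We show by induction that $V_k\le9m+km/K$. If this holds at $k$, then (4) gives $d_k^2\le20m/\theta$, and Lemma 3 applies. The function $\sqrt{F-F^*}$ is $\sqrt{L/2}$-Lipschitz, because $\|\nabla F\|^2\le2L(F-F^*)$. Moreover, $z_{k+1}-\tilde z_k=(x_{k+1}-\tilde x_k)/\theta$. Consequently,

$$V_{k+1}\le\Big(\sqrt{V(\tilde x_k,\tilde z_k)}+\sqrt L\,M^{-3}\Big)^2\le V(\tilde x_k,\tilde z_k)+\frac mK.$$

This completes the induction. Summing it together with (4) gives

$$\theta\sum_{k<K}(F(x_k)-F^*)+\frac\theta2\sum_{k<K}d_k^2\le10m.$$

The first sum gives $F(\bar x)-F^*\le m$. The second gives $\sum_kd_k\le\sqrt{20mK/\theta}\le15\sqrt m/\theta$, and Lemma 3 then bounds the number of steps. Each step is preceded by $M^2$ queries, which bounds the number of operations.

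Finally, both $\|x_F\|$ and $\|\tilde x_k-x_F\|$ are at most $\sqrt{20m/\theta^3}$. Together with Lemma 3, this gives the norm bound. ∎

We now combine Lemma 4 with Proposition 1.

**Theorem 1** Consider the smooth case or the Lipschitz case, with any number of agents. Put $P=\lceil\log_2(\kappa/\varepsilon^2)\rceil$ and $H=2m\kappa P$. For every integer $q\ge1$, a passive protocol solves the problem with

$$B\le C\,m\,\kappa^{1/3}\,H^{C/q}\,P\log^2H,\qquad Q\le(qH)^{Cq}.$$

At the end, all agents hold the output. In particular, $q=\lceil\log_2H\rceil$ gives

$$B=O(m\kappa^{1/3}P\log^2H),\qquad Q=H^{O(\log H)}.$$

(Proof) In the smooth case, let $\tilde f=f$ and $\Delta_0=\Lambda R^2/2$. In the Lipschitz case, let $\sigma=\varepsilon G/R$, $\tilde f=f+\frac\sigma2\|\cdot\|^2$ and $\Delta_0=GR$.

A phase starts from a point $x^\circ$, known to all parties, with $\tilde f(x^\circ)-\min\tilde f\le\Delta$. Initially $x^\circ=0$ and $\Delta=\Delta_0$, and each phase halves $\Delta$. We stop when $\Delta\le\sigma\varepsilon^2R^2/2$ in the smooth case, and when $\Delta\le\varepsilon GR/2$ in the Lipschitz case. The point $x^\circ$ is then accurate, and at most $P$ phases have been used.

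Within a phase, put

$$\varphi(u)=\frac{4m}\Delta\,\tilde f(x^\circ+\tau u),$$

so that $\varphi(0)-\min\varphi\le4m$. The supervisor obtains $\nabla\varphi(u)$ from the agents' gradients at $x^\circ+\tau u$.

In the smooth case, take $\tau^2=\Delta/(4m\Lambda)$, $L=1$ and $\theta^3=1/\kappa$. Then $\varphi$ and $F$ are $\theta^3$-strongly convex with $1$-Lipschitz gradients, and

$$\varphi\le F\le\varphi+m/2,\qquad \|\nabla\varphi(u)\|\le3\sqrt m+\|u\|. \tag{5}$$

In the Lipschitz case, take $\tau=\Delta/(10G\sqrt m)$, $L=\sqrt m$ and $\theta^3=1/(50\kappa)$. Now $\varphi$ is the sum of a convex $0.4\sqrt m$-Lipschitz function and a quadratic with Hessian $\frac{\sigma\Delta}{25G^2}I$. This coefficient lies in $[\theta^3,1/25]$. Gaussian smoothing of the first summand has a $0.4\sqrt m$-Lipschitz gradient. Hence $F$ is $\theta^3$-strongly convex with $L$-Lipschitz gradient, and $0\le F-\varphi\le0.42m$. Also, $\frac\sigma2\|x^\circ\|^2\le\Delta+\frac\sigma2R^2$ implies $\sigma\|x^\circ\|\le2G$. So (5) holds in this case too.

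In both cases, (5) gives $F(0)-F^*\le9m/2$. Execute Algorithm 1 by Proposition 1 with $N=\lceil10PM^4\rceil$, halting with output $0$ if it would exceed a limit of Lemma 4. Condition (1) follows from (5). Assumption 1 therefore holds with probability at least $1-1/(10P)$.

The supervisor rounds $\bar x$ to the nearest $x'\in M^{-1}\mathbb Z^m$ and broadcasts it with $O(m\log M)$ bits. By Lemma 4 and the Lipschitz continuity of $\sqrt{F-F^*}$, we have $F(x')-F^*\le3m/2$. Then (5) gives $\varphi(x')-\min\varphi\le2m$. Thus $x^\circ+\tau x'$ is a valid starting point for $\Delta/2$.

Since $N\le H^C$, Proposition 1 and Lemma 4 bound the expected cost of a phase by $O(m\kappa^{1/3}H^{C/q}\log^2H)$. This holds whether or not earlier phases succeeded. There are at most $PNS\le(qH)^{Cq}$ evaluation points.

Finally, abort if the total number of bits would exceed ten times its expectation bound. The overall failure probability is at most $1/10+1/10$. ∎

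## 5. Optimality of the Exponent

### 5.1 Hard Instances

Let $T\ge2$ be even and $m'=\lfloor m/2\rfloor$. Write $x=(u,w)\in\mathbb R^{m'}\times\mathbb R^{m-m'}$, and put

$$b=\frac1{2\sqrt T},\qquad \gamma=\frac1{10T^{3/2}},\qquad r=\frac\gamma{200}.$$

Let $a_1,\dots,a_T$ be independent and uniform on $\{\pm1/\sqrt{m'}\}^{m'}$. Independently, let $A_0$ be an $(m-m')\times m'$ matrix with independent $\mathcal N(0,1/m')$ entries. Fix a finite $r$-net, in operator norm, of the matrices of norm at most $4$. Let $A$ be the point of this net nearest to $A_0$. Define

$$\psi_j(x)=\max\Big\{\max_{l\le j}(a_l^\top u-l\gamma),\ \ \frac br\|w-Au\|-b,\ \ \|u\|-2\Big\}.$$

These functions are convex and $G_0$-Lipschitz with $G_0=5b/r=5000T$. Let

$$E_j(x)=\min_{x'}\Big\{\psi_j(x')+\frac{G_0}r\|x'-x\|^2\Big\}.$$

This Moreau envelope is convex and $G_0$-Lipschitz, and its gradient is $(2G_0/r)$-Lipschitz. The minimizing $x'$ lies within $r/2$ of $x$. Hence $\nabla E_j(x)=\nabla E_T(x)$ whenever $\psi_j=\psi_T$ on the ball of radius $r$ about $x$. It also follows that

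$$E_T(x)\ge\max\{-b,\ a_l^\top u-b/4,\ \|u\|-3\}\quad\text{for all }l\le T. \tag{6}$$

We take $f=E_T+\frac b{144}\|\cdot\|^2$ in the smooth case, and $f=E_T$ with $G=G_0$ in the Lipschitz case. In both cases $R=6$. We assume

$$10^{11}T^3\le\kappa,\qquad m\ge CT^4\log(TQ), \tag{7}$$

and, in the smooth case, $\varepsilon\le1/100$. The first inequality ensures that the condition number is at most $\kappa$ in the smooth case, and that $\varepsilon GR\le b/4$ in the Lipschitz case.

### 5.2 Lower Bound on the Broadcast

Call points $(u_1,w_1),\dots,(u_{T/2},w_{T/2})$ a *chain* if, for every $j$,

$$\|u_j\|\le3,\qquad \|w_j-Au_j\|\le6r,\qquad \operatorname{dist}\big(u_j,\operatorname{span}\{u_1,\dots,u_{j-1}\}\big)\ge\gamma/4.$$

We show that an accurate algorithm must visit a chain, and that a chain has no short description.

**Lemma 5** Consider a randomized algorithm that learns about $f$ only through at most $Q$ gradient evaluations. With probability at least $0.99$, the function $f$ is admissible, and either the output is inaccurate or the evaluation points contain a chain.

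(Proof) Call $x=(u,w)$ *$j$-productive* if

$$\|u\|\le3,\qquad \|w-Au\|\le6r,\qquad a_j^\top u\le-\gamma/2.$$

Simulate the algorithm with a level $j$, initially $1$. When it submits a point, increase the level by one if the point is $j$-productive. Then answer with $E_T$ replaced by the envelope whose index is the current level. Stop if the level reaches $T/2+1$. Let $(u_j,w_j)$ be the point that ends level $j$.

The simulation does not use $a_l$ before level $l$ is reached. For a fixed unit vector $e$, Hoeffding's inequality gives $\Pr(|a_l^\top e|>t)\le2e^{-m't^2/2}$. By (7) and a union bound, the following hold together with probability at least $0.99$.

1. $|a_l^\top a_{l'}|\le1/(2T)$ for $l\ne l'$.
2. Every point submitted or output at level $j$ satisfies $|a_l^\top u|\le\gamma\|u\|/16$ for all $l>j$.
3. For every level $j$ reached, the projection of $a_j$ onto $\operatorname{span}\{u_1,\dots,u_{j-1}\}$ has norm at most $\gamma/12$.

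For property 3, the inequality is applied to an orthonormal basis of the span, with $t=\gamma/(12\sqrt T)$. We assume all three properties from now on.

First, we show that the simulated answers are correct. Suppose that $x$ satisfies the inequalities in property 2 for all $l>j$. Suppose also that some $x'=(u',w')$ within $r$ of $x$ and some $l>j$ satisfy $a_l^\top u'-l\gamma\ge\psi_j(x')$. We compare with the three terms of $\psi_j$.

- The last term gives $\|u\|\le3$, and hence $a_l^\top u'\le\gamma/4$.
- The second term must then be negative, which gives $\|w-Au\|\le6r$.
- The first term gives $a_j^\top u'\le-3\gamma/4$.

Thus $x$ is $j$-productive. Consequently, if a point submitted at level $j$ is not $j$-productive, then $\psi_T=\psi_j$ on its $r$-ball. If it is $j$-productive, then property 2 shows that it is not $(j+1)$-productive, and so $\psi_T=\psi_{j+1}$ on that ball. Hence the simulation agrees with the real execution.

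Next, we check admissibility. Let $u^\dagger=-T^{-1/2}\sum_la_l$ and $x^\dagger=(u^\dagger,Au^\dagger)$. Property 1 gives $a_l^\top u^\dagger\le-b$ and $\|u^\dagger\|^2\le3/2$. Hence $\|x^\dagger\|\le6$ and $E_T(x^\dagger)=-b=\min E_T$. In the smooth case, $f(x^*)\le f(x^\dagger)$ then gives $\|x^*\|\le6$ and $E_T(x^*)\le-3b/4$.

If the level reaches $T/2+1$, the points that ended the levels form a chain. Indeed, property 3 bounds each required distance from below by $\gamma/2-3\gamma/12=\gamma/4$.

Otherwise, property 2 applies to the output $(\hat u,\hat w)$ for every $l>T/2$. In the Lipschitz case, accuracy and (6) would give $\|\hat u\|\le3$ and $a_T^\top\hat u\le-b/2$, contradicting property 2.

In the smooth case, (6) gives $a_l^\top u^*\le-b/2$ for all $l$. Put $\bar a=\sum_{l>T/2}a_l$, so that $\|\bar a\|\le\sqrt T$. Accuracy would imply $\|\hat u\|\le7$ and

$$\bar a^\top\hat u\le-\sqrt T/8+\sqrt T/12=-\sqrt T/24.$$

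Property 2 instead gives $|\bar a^\top\hat u|\le7T\gamma/32<\sqrt T/24$. So the output is inaccurate. ∎

**Lemma 6** Fix at most $4^B$ lists, each of at most $Q$ points, independently of $A_0$. The probability that some list contains a chain is at most

$$4^BQ^{T/2}2^{-m'T/2}+e^{-m'/2}.$$

(Proof) The standard Gaussian estimate [21]

$$\Pr\big(\sqrt{m'}\,\|A_0\|>\sqrt{m'}+\sqrt{m-m'}+t\big)\le e^{-t^2/2}$$

shows that $\|A_0\|\le4$ except with probability $e^{-m'/2}$. In that case $\|A-A_0\|\le r$, and every chain satisfies $\|w_j-A_0u_j\|\le9r$.

Fix a sequence that satisfies the distance conditions of a chain. Given $A_0u_1,\dots,A_0u_{j-1}$, the vector $A_0u_j$ is an isotropic Gaussian with coordinate variance at least $\gamma^2/(16m')$. Among balls of a given radius, the one centered at its mean has the largest probability. Using $\Pr(\chi^2_{m'}\le\rho m')\le(e\rho)^{m'/2}$ with $\rho=(36/200)^2$, we see that the $j$-th inequality has conditional probability at most $2^{-m'}$.

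Multiplying over $j$ and summing over at most $4^BQ^{T/2}$ sequences proves the lemma. ∎

**Theorem 2** Consider the smooth case with $\varepsilon\le1/100$, or the Lipschitz case. Let a protocol use at most $Q$ evaluation points, and suppose that $\kappa\ge C$ and $m\ge C\kappa^{4/3}\log(\kappa Q)$. Then

$$B\ge c\,m\,\kappa^{1/3}$$

in each of the following situations.

(a) The protocol is passive, and it solves the problem whenever $f_1=\dots=f_n$ is admissible.

(b) There are $n\ge2$ agents, and the protocol solves the problem for all $f_1,\dots,f_n$ with Lipschitz gradients and admissible mean. Here the $f_i$ need not be convex, and the Lipschitz constants of their gradients are unrestricted.

(Proof) By rescaling, we may use the normalization of Section 5.1. Let $T$ be the largest even integer with $10^{11}T^3\le\kappa$, so that (7) holds. We truncate the protocol so that it respects its budgets on all inputs and all message sequences.

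Suppose that $B\le m'T/16$. There are at most $4^B$ sequences of nonempty bit strings with total length at most $B$. Since $\log_2Q\le m'/4$, the probability in Lemma 6 is below $0.1$.

Consider (a), and take $f_i=f$ for all $i$. By Lemma 5, the evaluation points contain a chain with probability at least $0.6$. On the other hand, once the shared randomness is fixed, their list is determined by the messages. This contradicts Lemma 6.

Consider (b). The parameter $\omega=(a_1,\dots,a_T,A)$ takes finitely many values. Write $f^\omega$ for the corresponding function. Let

$$h=n\sum_{\omega'}c_{\omega'}f^{\omega'},$$

where the coefficients are independent and uniform on $\{-50,\dots,50\}$. Set $f_i=0$ for $i\ge3$, and compare two experiments:

$$\text{I: }(f_1,f_2)=(nf-h,\ h),\qquad \text{II: }(f_1,f_2)=(h,\ nf-h).$$

The mean is $f$ in both. Given $(a_1,\dots,a_T,A_0)$, the two laws of the coefficient vector of $f_1$ differ by a unit shift in one coordinate. Since $f_2=nf-f_1$, the experiments have total variation distance at most $1/101$.

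In experiment I, the functions $f_2,\dots,f_n$ are independent of $f$. The entire protocol can thus be simulated by evaluating $\nabla f$ only at the points of agent 1. By Lemma 5, these points contain a chain with probability at least $0.6$.

In experiment II, the function $f_1$ is independent of $A_0$. Once $f_1$ and the shared randomness are fixed, the points of agent 1 are determined by the messages. By Lemma 6, they contain a chain with probability below $0.1$. This contradicts the bound on the total variation distance.

In both situations, therefore, $B>m'T/16\ge cm\kappa^{1/3}$. ∎

## 6. Concluding Remarks

We have shown that a supervisor with access to the agents' gradients can bring any number of agents to a common accurate point with $\tilde O(m\kappa^{1/3})$ broadcast bits. For Lipschitz objectives the cost is $\tilde O(m\varepsilon^{-2/3})$. The protocol uses shared randomness and quasi-polynomially many evaluations, or polynomially many with an arbitrarily small loss in the exponents. Since it needs no links between agents, the upper bound holds on every communication graph.

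Under the conditions of Theorem 2, these bounds are optimal up to logarithmic factors. In those settings the broadcast cost grows as the cube root of the condition number, although the iteration count of an optimal gradient method grows as the square root.

Three questions remain. The first is whether the exponent $1/3$ is optimal when every $f_i$ is convex and the agents may act on their own gradients. Our masking argument uses nonconvex functions and does not decide this. The second is the optimal cost when $\kappa$ exceeds about $m^{3/4}$, where Theorem 2 no longer applies. The third is how few gradient evaluations are compatible with a broadcast cost below $m\sqrt\kappa$.
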